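\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\NE}{\ensuremath{\normalfont\textsc{ne}}}
\newcommand{\PL}{\ensuremath{\mathrm{PL}}}
\newcommand{\SAT}[1]{\ensuremath{\mathrm{SAT}[#1]}}
\newcommand{\MSAT}[1]{\ensuremath{\mathrm{SAT}^{\Diamond}[#1]}}
\newcommand{\ENT}[1]{\ensuremath{\mathrm{ENT}[#1]}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\phi}{\varphi}

\title{Dichotomy Results in Propositional Team Semantics: Union-Closed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dichotomy Results in Propositional Team Semantics}
\institute{}

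\begin{document}
\maketitle

\begin{abstract}
We extend Schaefer's dichotomy from classical constraints to union-closed constraints in propositional team semantics. For every finite set of union-closed atoms, satisfiability of conjunctions of these atoms in a nonempty team is in P or NP-complete. Whether such a conjunction entails an instance of a fixed atom is in P or coNP-complete. This covers all finite sets of constraints definable with the nonemptiness atom or with inclusion atoms, and all finite Horn set constraint languages. For finite sets of arbitrary atoms, we prove a dichotomy for satisfiability when formulas $\Diamond\alpha$, with $\alpha$ in disjunctive normal form, are allowed as further conjuncts.
\end{abstract}

\section{Introduction}\label{sec:intro}

In team semantics \cite{hodges,vaananen}, a propositional formula is evaluated on a set of valuations, called a \emph{team}. A classical formula can only exclude valuations from the team. The nonemptiness atom $\NE$ \cite{yangvaananen} also lets a formula demand that valuations of some kind be present, and this is the basis of Aloni's account of free choice \cite{aloni}. Inclusion atoms make such demands conditional. Both extensions of classical propositional logic $\PL$ are \emph{union closed}: a union of teams satisfying a formula again satisfies it.

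Anttila, Kontinen and Yang \cite{aky} proved that $\PL(\NE)$ has the same complexity of satisfiability and validity as $\PL$. They connected this to its closure properties, and asked about entailment and about other logics with similar properties. Any logic containing $\PL$ inherits its hardness, however, so results about whole logics cannot tell us when reasoning with nonemptiness is feasible. The classical form of that question was answered by Schaefer \cite{schaefer}: for each finite set of Boolean constraints, satisfiability of their conjunctions is in P or NP-complete.

We show that union closure suffices for such a dichotomy. Let $\Gamma$ be a finite set of propositional team atoms, each of fixed arity. Let $\SAT\Gamma$ ask whether a conjunction of these atoms holds in some nonempty team. If the atoms are union closed, then $\SAT\Gamma$ is in P or NP-complete (Theorem~\ref{thm:sat}). The corresponding entailment problem, with any fixed atom as conclusion, is in P or coNP-complete (Theorem~\ref{thm:ent}). The dividing line differs from Schaefer's already for constraints written in $\PL(\NE)$ (Example~\ref{ex:local}). If one may also use all conjuncts $\Diamond\alpha$ (``some valuation satisfies $\alpha$'') with $\alpha$ in disjunctive normal form, then we need no assumption on the atoms, and Schaefer's four operations reappear (Theorem~\ref{thm:might}).

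\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
\hline
Atoms in $\Gamma$ & Problem & Complexity\\
\hline
flat & satisfiability & P or NP-complete \cite{schaefer}\\
union closed & satisfiability & P or NP-complete [Thm.~\ref{thm:sat}]\\
union closed & entailment & P or coNP-complete [Thm.~\ref{thm:ent}]\\
arbitrary & satisfiability with $\Diamond\alpha$ & P or NP-complete [Thm.~\ref{thm:might}]\\
\hline
\end{tabular}
\caption{Dichotomies for conjunctions over a finite set $\Gamma$ of propositional team atoms.}
\label{table:results}
\end{table}

Table~\ref{table:results} collects these results. Fragments without disjunction have been studied for particular atoms, for example in \cite{lohmann}. The closest work on general atoms concerns \emph{set constraints}, which are propositional team atoms in another notation. Bodirsky and Hils \cite{bodirskyhils} found a maximal tractable class of set constraints. The union-closed atoms are the Horn set constraints, and to our knowledge no dichotomy was known for them. The usual pseudo-Siggers criterion for infinite-domain constraint satisfaction does not mark tractability here, since it is met by the atomless Boolean algebra \cite{bkopp}. Another special case is the recognition of minimal Boolean constraint networks. Hardness results for minimal networks and related problems are due to Gottlob \cite{gottlob} and to Ham and Jackson \cite{hamjackson}.

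The main obstacle is that a constraint used in a reduction brings its own demands for valuations, and these must all be met. Gadgets must therefore contain many extra valuations, and a model could exploit them to avoid the hard problem. A Ramsey argument shows that we may assume such a model to read only the first extra valuation. We then put the valuation that encodes the hard problem in front of it (Proposition~\ref{prop:gap}). A second use of the Ramsey argument shows that a pruning algorithm only needs constraints definable from $\Gamma$, so that the hardness result applies to its subproblems.

Several ingredients are borrowed. The reduction from hypergraph colouring is that of Barto, Bul\'in, Krokhin and Opr\v{s}al \cite{bbko}. Our use of Ramsey theory follows the method of canonical functions \cite{bodirskypinsker}. Our minimal properties play the role of orbits in a model-complete core \cite{cores}. The algorithm combines singleton consistency \cite{debruyne} with the idea of computing maximal teams used in \cite{hella,aky}.

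Section~\ref{sec:prelim} gives the definitions and the published results we use. Section~\ref{sec:hom} treats an auxiliary homomorphism problem. The three dichotomies are proved in Sections~\ref{sec:sat}, \ref{sec:ent} and~\ref{sec:might}, and Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}

A \emph{team} is a set of valuations $v$ from a common finite set of variables to $\{0,1\}$. \emph{All teams in this paper are nonempty.} For a tuple $\bar z$ of variables, possibly with repetitions, let $t[\bar z]:=\{v(\bar z)\mid v\in t\}$.

\begin{definition}[Syntax and semantics]
An $n$-ary \emph{atom} ($n\geq1$) is a set $D$ of nonempty subsets of $\{0,1\}^n$. We put $t\models D(\bar z)$ iff $t[\bar z]\in D$. A \emph{$\Gamma$-conjunction} is a conjunction of formulas $D(\bar z)$ with $D\in\Gamma$. Its \emph{models} are the teams that satisfy every conjunct.
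\end{definition}

An atom is \emph{flat} if it consists of all nonempty subsets of one relation. It is \emph{union closed} if $P,P'\in D$ implies $P\cup P'\in D$. The flat atom given by $\{00,11\}$ is called \emph{equality}. A formula $\psi(\bar p)$ of a team logic determines the atom $\{t[\bar p]\mid t\models\psi\}$. This atom is flat for $\psi\in\PL$, and union closed for $\psi$ in $\PL(\NE)$ or in propositional inclusion logic (see \cite{aky}). For $\alpha\in\PL$, the \emph{might-formula} $\Diamond\alpha:=(\alpha\wedge\NE)\vee\top$ holds in $t$ iff some $v\in t$ satisfies $\alpha$.

\begin{definition}[Problems]
Let $\Gamma$ be a finite set of atoms and $E$ an atom.
\begin{itemize}
\item $\SAT\Gamma$: does a given $\Gamma$-conjunction have a model?
\item $\ENT{\Gamma,E}$: given a $\Gamma$-conjunction $\phi$ and a tuple $\bar z$, does every model of $\phi$ (with $\bar z$ in its domain) satisfy $E(\bar z)$?
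\item $\MSAT\Gamma$: does a given formula $\phi\wedge\Diamond\alpha_1\wedge\dots\wedge\Diamond\alpha_n$ have a model, where $\phi$ is a $\Gamma$-conjunction and each $\alpha_i$ is in disjunctive normal form?
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:np}
$\SAT\Gamma$ and $\MSAT\Gamma$ are in $\mathrm{NP}$, and $\ENT{\Gamma,E}$ is in $\mathrm{coNP}$.
\end{proposition}
\begin{proof}
Given a model or countermodel $t$, keep one witness for each member of $t[\bar z]$, for each formula $D(\bar z)$ or $E(\bar z)$ in the input. Keep also one witness for each $\Diamond\alpha_i$. This subteam has polynomial size and gives all these formulas the same truth values as $t$. \qed
\end{proof}

\begin{example}\label{ex:local}
Let $R\subseteq\{0,1\}^4$ consist of the tuples that do not have exactly two ones. It is closed under none of the four \emph{Schaefer operations}: $x\wedge y$, $x\vee y$, majority, and $x\oplus y\oplus z$. Take the flat atom given by $R$ together with $\Diamond(p\wedge\neg q)$. The second atom provides the constants $1$ and $0$, so satisfiability is NP-complete by \cite{schaefer}.

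Now replace the flat atom by $\{R\}$, which also demands that every tuple of $R$ occur. This atom is still definable in $\PL(\NE)$. A conjunction is now satisfiable iff no conjunct repeats a variable. Indeed, in that case the valuations with at most one $1$ or at most one $0$ form a model.
\end{example}

\emph{Structures} are finite, relational and many-sorted, with finitely many sorts and relations. Elements of different sorts count as different. Products are taken sort by sort, and $\one$ is the empty product: it has one element of each sort and no empty relation. We write $\bJ\to\bA$ if there is a homomorphism from $\bJ$ to $\bA$. A \emph{polymorphism} of $\bA$ is a homomorphism $\bA^n\to\bA$.

An identity has \emph{height one} if each side is one function symbol applied to variables. We call $\bA$ \emph{Taylor} if its polymorphisms satisfy a finite set of height-one identities that projections on $\{0,1\}$ cannot satisfy. For example, a Schaefer operation is invariant under a cyclic shift of its arguments, so it witnesses this. A map is \emph{Ol\v{s}\'ak} \cite{olsak} in its first six arguments if, with any further arguments held fixed,
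\begin{equation}\label{eq:olsak}
g(x,x,y,y,y,x)=g(x,y,x,y,x,y)=g(y,x,x,x,y,y).
\end{equation}
The six columns formed by these three tuples are the nonconstant triples over $\{x,y\}$.

We use the following four results.
\begin{description}
\item[(F1)] If $\bA$ is Taylor and has no empty sort, then whether $\bJ\to\bA$ can be decided in polynomial time. This is the theorem of Bulatov \cite{bulatov} and Zhuk \cite{zhuk}, in the formulation of \cite{wonderland}. (To reduce to one sort, take the product of the sorts as the domain and let each relation constrain the appropriate components.)
\item[(F2)] For each $K\geq2$, it is NP-hard to distinguish $2$-colourable $3$-uniform hypergraphs from those that are not $K$-colourable \cite{drs}. A colouring must leave no edge monochromatic.
\item[(F3)] For all $n$ and $r$, if the nonempty subsets of a large enough finite set are coloured with $r$ colours, then there are $n$ disjoint nonempty subsets all of whose nonempty unions have the same colour. This is the finite unions theorem \cite{grs}.
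\item[(F4)] A Boolean operation $G$ with $G(x,\dots,x)=x$ is a projection or generates a Schaefer operation by composition \cite{post}. Constraints from a finite set of Boolean relations closed under one Schaefer operation, together with constants, can be solved in polynomial time \cite{schaefer}.
\end{description}

\section{Homomorphism Problem}\label{sec:hom}

In this section we show that a hard homomorphism problem over a product of Boolean structures stays hard when the positive instances are required to have solutions realising every allowed tuple.

A structure $\bB$ is a \emph{Boolean template} if each sort is a nonempty subset of $\{0,1\}$ and each relation projects onto the sort of each of its arguments. The structure $\bB^{[N]}$ is defined as follows. Its elements of sort $s$ are the surjections from $[N]=\{1,\dots,N\}$ onto the sort $s$ of $\bB$; we regard them as words. A tuple $(\lambda_1,\dots,\lambda_n)$ is in its relation $R$ iff
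\[
\{(\lambda_1(l),\dots,\lambda_n(l))\mid l\in[N]\}=R^{\bB}.
\]

Fix Boolean templates $\bB_1,\dots,\bB_m$ of one signature, and let
\[
\bA:=\bB_1\times\dots\times\bB_m,\qquad
\bX_N:=\bB_1^{[N]}\times\dots\times\bB_m^{[N]}.
\]
The \emph{head} $\hd(a)\in\bA$ of $a\in\bX_N$ is the tuple of first letters of its words. Let $n_0\geq2$ bound the sizes of the relations of all $\bB_j$. Then every element of $\bA$ is the head of an element of $\bX_{n_0}$, and every tuple in a relation of $\bA$ is the tuple of heads of a tuple in that relation of $\bX_{n_0}$.

For $u\in\bA$ and $a\in\bX_N$ of the same sort, let $ua$ result from prefixing the $j$th letter of $u$ to the $j$th word of $a$, for each $j$. The map $(u,a)\mapsto ua$ is a homomorphism $\bA\times\bX_N\to\bX_{N+1}$, and $\hd(ua)=u$.

\begin{lemma}\label{lem:ramsey}
For all $n$ and $r$ there is $N\geq n$ with the following property. For every colouring of the elements of $\bX_N$ with $r$ colours, there is a homomorphism $\iota\colon\bX_n\to\bX_N$ such that the colour of $\iota(a)$ depends only on $\hd(a)$.
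\end{lemma}
\begin{proof}
The \emph{kind} of a binary word is the pair of its first letter and its range; there are four kinds. We first show that, for all $m,n,r$ and large $N$, every $r$-colouring $\chi$ of $(\{0,1\}^N)^m$ admits surjections $\sigma_j\colon[N]\to[n]$ such that $\chi(\lambda_1\circ\sigma_1,\dots,\lambda_m\circ\sigma_m)$ depends only on the kinds of the words $\lambda_j\in\{0,1\}^n$.

Let $m=1$. Colour each nonempty $P\subseteq\{2,\dots,N\}$ by $(\chi(1_P),\chi(1-1_P))$, where $1_P$ is the characteristic word of $P$. By (F3), choose disjoint nonempty $P_2,\dots,P_n$ whose nonempty unions have one colour. Let $\sigma$ send $P_i$ to $i$ and all other points to $1$. If $\lambda$ is nonconstant, then $\lambda\circ\sigma$ is $1_P$ or $1-1_P$ for such a union $P$, according as $\lambda(1)$ is $0$ or $1$. A constant word is determined by its kind.

For $m>1$, let $N'$ work for $m-1$ coordinates and $r^4$ colours. Use words of length $N'$ in the first $m-1$ coordinates, stretched to length $N$ by a fixed surjection $[N]\to[N']$. Colour each word in the last coordinate by the colouring it induces on $(\{0,1\}^{N'})^{m-1}$. The number of these colours does not depend on $N$, so the case $m=1$ gives $\sigma_m$. There remain at most four induced colourings, one for each kind. Apply the induction hypothesis to their product.

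Now take a colouring of $\bX_N$. Colour each $m$-tuple of words by the list of its colours as an element of each sort, with a blank where it is not an element. Apply the statement above with this larger number of colours, and put $\iota(\lambda_1,\dots,\lambda_m):=(\lambda_1\circ\sigma_1,\dots,\lambda_m\circ\sigma_m)$. This is a homomorphism because the $\sigma_j$ are surjective. The sort of an element fixes the ranges of its words, so its head fixes their kinds. \qed
\end{proof}

\begin{lemma}\label{lem:descend}
\begin{enumerate}
\item For each $r$ there is $N\geq n_0$ such that $\bX_N\to\bC$ implies $\bA\to\bC$, for all $\bC$ with at most $r$ elements.
\item There is $n\geq n_0$ with the following property. Let $g\colon\bA^6\times\bX_n\to\bA$ be a homomorphism that is Ol\v{s}\'ak in its first six arguments, and suppose that $g(u,\dots,u,a)=e(u)$ does not depend on $a$. Then $\bA$ has a $7$-ary polymorphism $G$ that is Ol\v{s}\'ak in its first six arguments and satisfies $G(u,\dots,u,z)=e(u)$. In particular, $\bA$ is Taylor.
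\end{enumerate}
\end{lemma}
\begin{proof}
(1) Regard $h\colon\bX_N\to\bC$ as a colouring, and take $\iota\colon\bX_{n_0}\to\bX_N$ from Lemma~\ref{lem:ramsey}. The map $\hd(a)\mapsto h(\iota(a))$ is well defined. By the choice of $n_0$, it is total and preserves all relations.

(2) Colour $a\in\bX_n$ by the function $(u_1,\dots,u_6)\mapsto g(u_1,\dots,u_6,a)$. The number of colours depends only on $\bA$. For suitable $n$, Lemma~\ref{lem:ramsey} gives $\iota\colon\bX_{n_0}\to\bX_n$, and we put
\[
G(u_1,\dots,u_6,\hd(a)):=g(u_1,\dots,u_6,\iota(a)).
\]
As in (1), this is a homomorphism, and it inherits the stated identities. The first six projections violate \eqref{eq:olsak}. The seventh violates $G(x,\dots,x,y)=G(x,\dots,x,x)$. \qed
\end{proof}

We next recall the construction of \cite{bbko}. Let $H$ be a $3$-uniform hypergraph and $\bY$ a structure. To form $H(\bY)$, take a copy of $\bY^2$ for each vertex and a copy of $\bY^6$ for each edge $(w_1,w_2,w_3)$. Identify each element $(x,y)$ in the copy for $w_i$ with the $i$th tuple of \eqref{eq:olsak} in the copy for the edge.

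\begin{lemma}\label{lem:hyper}
\begin{enumerate}
\item If $H$ is $2$-colourable, there is a homomorphism $H(\bY)\to\bY$ that sends $(x,x)$ to $x$ in every vertex copy.
\item For all $\bY,\bZ,\bC$ there is $K\geq2$ with the following property. If $H$ is not $K$-colourable, every homomorphism $H(\bY)\times\bZ\to\bC$ induces on some edge copy a homomorphism $\bY^6\times\bZ\to\bC$ that is Ol\v{s}\'ak in its first six arguments.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) On a vertex copy, use the first or second projection according to the colour of the vertex. On an edge copy, project to the column of \eqref{eq:olsak} given by its three colours. These maps respect the identifications.

(2) Let $K$ bound the number of maps $\bY^2\times\bZ\to\bC$. Colour each vertex by the map induced on its copy. Some edge is monochromatic, and this says that \eqref{eq:olsak} holds on its copy. \qed
\end{proof}

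\begin{proposition}\label{prop:gap}
If $\bA$ is not Taylor, then for some $N\geq n_0$ it is $\mathrm{NP}$-hard to distinguish structures $\bJ$ with $\bJ\to\bX_N$ from those with $\bJ\not\to\bA$.
\end{proposition}
\begin{proof}
Take $n$ from Lemma~\ref{lem:descend}(2). Take $N$ from Lemma~\ref{lem:ramsey} for length $n+1$ and $|\bA|$ colours. Suppose that $g\colon(\bX_N)^6\to\bA$ is an Ol\v{s}\'ak homomorphism. Colour $b\in\bX_N$ by $g(b,\dots,b)$. We obtain $\iota\colon\bX_{n+1}\to\bX_N$ and a map $e$ such that $g(\iota(b),\dots,\iota(b))=e(\hd(b))$ for all $b\in\bX_{n+1}$. Define
\[
g'(u_1,\dots,u_6,a):=g(\iota(u_1a),\dots,\iota(u_6a)).
\]
This is a homomorphism $\bA^6\times\bX_n\to\bA$ that is Ol\v{s}\'ak in its first six arguments. Since $\hd(ua)=u$, we have $g'(u,\dots,u,a)=e(u)$. By Lemma~\ref{lem:descend}(2), $\bA$ is Taylor, a contradiction.

So no such $g$ exists. Apply Lemma~\ref{lem:hyper} with $\bY=\bX_N$, $\bZ=\one$ and $\bC=\bA$. It shows that $H\mapsto H(\bX_N)$ is a reduction from the problem in (F2). \qed
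\end{proof}

\section{Satisfiability Problem}\label{sec:sat}

We prove the dichotomy in a form that also serves the next two sections. Fix a possibly empty tuple $\bar r$ of distinct variables, the \emph{root}, and a nonempty relation $Q\subseteq\{0,1\}^{|\bar r|}$. An \emph{instance} is a $\Gamma$-conjunction together with the condition $t[\bar r]=Q$. If the root is empty, this condition is trivial.

For now, $\Gamma$ is any set of atoms, possibly infinite. We assume that it contains equality. This does not affect complexity, because equalities can be removed by identifying variables, and an equality between two root variables either follows from $t[\bar r]=Q$ or contradicts it.

Write $t\at{\bar z}:=t[\bar r\bar z]$ and $\phi\at{\bar z}:=\{t\at{\bar z}\mid t\models\phi\}$. A set $S=\phi\at{\bar z}$, with $\phi$ an instance, is a \emph{definable property} with $|\bar z|$ \emph{places}. There are finitely many with a given number of places. We let $t\models S(\bar z)$ iff $t\at{\bar z}\in S$. A \emph{projection} $\pi$ selects a list of places, possibly with repetitions, and always keeps the root coordinates. It acts on tuples, on relations, and on sets of relations.

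\begin{lemma}\label{lem:subst}
For every conjunction $\psi$ of formulas $S(\bar z)$ with $S$ definable, there is an instance $\phi$ with $\phi\at{\bar x}=\psi\at{\bar x}$, where $\bar x$ lists the variables of $\psi$. If the properties come from a fixed finite set, $\phi$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Using equality, write $S=\phi_S\at{\bar y}$ with $\bar y$ distinct variables outside the root. Replace $S(\bar z)$ by a copy of $\phi_S$ with $\bar z$ in place of $\bar y$ and with its other non-root variables fresh. A model of this copy satisfies $S(\bar z)$. Conversely, let $t\models S(\bar z)$, and choose $t'\models\phi_S$ with $t'\at{\bar y}=t\at{\bar z}$. Extend each $v\in t$ to the fresh variables according to every $v'\in t'$ with $v'(\bar r\bar y)=v(\bar r\bar z)$. The result satisfies the copy and restricts to $t$. Repeat this for each conjunct. \qed
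\end{proof}

In particular, if $S$ and $T$ are definable, then so are $\pi S$ and $\{P\in S\mid\pi P\in T\}$.

A nonempty definable property is \emph{minimal} if it has no nonempty definable proper subset. Thus a minimal property is contained in every definable property that it meets. A team $t$ is \emph{saturated} if $t\at{\bar z}$ belongs to a minimal property for every tuple $\bar z$ of its variables. For nonempty definable $S$, let
\[
U(S):=\bigcup\{P\mid P\in M\text{ for some minimal }M\subseteq S\}.
\]
For the rest of this section we assume:
\begin{equation}\label{eq:weak}
U(S)\in S\quad\text{for every nonempty definable }S.\tag{$*$}
\end{equation}
This holds if all atoms in $\Gamma$ are union closed, since every definable property is then closed under unions.

\begin{lemma}\label{lem:minimal}
Let $S$ be nonempty and definable, and let $M$ be minimal.
\begin{enumerate}
\item For every projection $\pi$, the property $\pi M$ is minimal and $U(\pi S)=\pi U(S)$.
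\item If $t$ is saturated and $t\models S(\bar z)$, then $t\at{\bar z}\subseteq U(S)$.
\item Every satisfiable instance $\phi$ has a saturated model. If $\phi\wedge M(\bar d)$ is satisfiable, then $\phi$ has a saturated model $t$ with $t\at{\bar d}=U(M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $T\subseteq\pi M$ be nonempty and definable. Then $\{P\in M\mid\pi P\in T\}$ equals $M$, so $T=\pi M$. Hence minimal subsets of $S$ project to minimal subsets of $\pi S$. Conversely, a minimal $T\subseteq\pi S$ is the projection of any minimal subset of $\{P\in S\mid\pi P\in T\}$. The equation follows.

(2) A minimal property containing $t\at{\bar z}$ meets $S$, so it is a subset of $S$.

(3) Let $\bar x$ list all variables, and choose a minimal $M'\subseteq\phi\at{\bar x}$. By (1), each member of $M'$ describes a saturated model. For the second claim, choose $M'\subseteq(\phi\wedge M(\bar d))\at{\bar x}$. Its projection to $\bar d$ is a nonempty definable subset of $M$, so it equals $M$. By \eqref{eq:weak}, it contains $U(M)$. \qed
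\end{proof}

We now attach Boolean templates to a minimal property $M$ with $\ell$ places. A \emph{system over $M$} consists of a signature and the following definable properties.
\begin{itemize}
\item For each sort $s$, a property $S_s$ with $\ell+1$ places whose projection to the first $\ell$ places is $M$.
\item For each $n$-ary relation symbol $R$, a property $S_R$ with $\ell+n$ places. Its projection to the places $1,\dots,\ell,\ell+i$ must be $S_s$, where $s$ is the sort of the $i$th argument of $R$.
\end{itemize}
For $\tau\in U(M)$, let $\bB_\tau$ interpret $s$ and $R$ as
\[
\{b\mid\tau b\in U(S_s)\}\qquad\text{and}\qquad\{\bar b\mid\tau\bar b\in U(S_R)\}.
\]
By Lemma~\ref{lem:minimal}(1), $\bB_\tau$ is a Boolean template. The \emph{template of the system} is $\bA:=\prod_{\tau\in U(M)}\bB_\tau$, and $\bX_N$ is defined from the $\bB_\tau$ as in Section~\ref{sec:hom}.

Let $\bJ$ be a structure of this signature. Regard its elements as fresh variables, and take $\ell$ further fresh variables $\bar d$. Let $\phi_{\bJ}$ be the conjunction of $M(\bar d)$, of $S_s(\bar da)$ for each element $a$ of sort $s$, and of $S_R(\bar d\bar a)$ for each $\bar a\in R^{\bJ}$.

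\begin{lemma}\label{lem:sandwich}
If $\bJ\to\bX_N$, then $\phi_{\bJ}$ is satisfiable. If $\phi_{\bJ}$ is satisfiable, then $\bJ\to\bA$.
\end{lemma}
\begin{proof}
Let $h\colon\bJ\to\bX_N$. For $\tau\in U(M)$ and $l\in[N]$, define a valuation that sends $\bar r\bar d$ to $\tau$ and each element $a$ to the $l$th letter of the word $h(a)_\tau$. The team $t$ of these valuations has $t\at{\bar d}=U(M)$, $t\at{\bar da}=U(S_s)$ and $t\at{\bar d\bar a}=U(S_R)$ for the respective conjuncts. By \eqref{eq:weak}, it is a model.

If $\phi_{\bJ}$ is satisfiable, Lemmas~\ref{lem:subst} and~\ref{lem:minimal}(3) give a saturated model $t$ with $t\at{\bar d}=U(M)$. For each $\tau\in U(M)$, choose $v_\tau\in t$ with $v_\tau(\bar r\bar d)=\tau$. By Lemma~\ref{lem:minimal}(2), $v_\tau$ gives a homomorphism $\bJ\to\bB_\tau$. \qed
\end{proof}

Fix $k\geq2$. The \emph{full system} over $M$ uses all definable properties whose projection to the first $\ell$ places is $M$. It has a sort for each one with $\ell+1$ places, and a relation symbol for each one with between $\ell+1$ and $\ell+k$ places. We write $\bA_M$ for its template.

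\begin{proposition}\label{prop:hard}
If some $\bA_M$ is not Taylor, then satisfiability of instances is $\mathrm{NP}$-hard.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:subst} and~\ref{lem:sandwich}, the map $\bJ\mapsto\phi_{\bJ}$ yields a reduction from the problem in Proposition~\ref{prop:gap}. \qed
\end{proof}

\begin{proposition}\label{prop:easy}
Suppose that $\bA_M$ is Taylor for every minimal $M$ with at most $k$ places. Then satisfiability of instances whose atoms have arity at most $k$ is in $\mathrm{P}$.

For a satisfiable instance, the algorithm also finds tuples $\bar c_i$ of length at most $k$ and nonempty definable properties $S_{\bar c_i}$ such that
\[
t^*:=\{v\mid v(\bar r\bar c_i)\in U(S_{\bar c_i})\text{ for all }i\}
\]
is a model that contains every saturated model with the same domain.
\end{proposition}
\begin{proof}
Let the instance $\phi$ have conjuncts $D_1(\bar c_1),\dots,D_m(\bar c_m)$. After adding trivial equalities, $m\geq1$ and every variable, including those of the root, occurs in some $\bar c_i$.

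The algorithm keeps a definable property $S_{\bar z}$ for each tuple $\bar z$ of at most $2k$ variables. Initially $S_{\bar z}=\psi\at{\bar z}$, where the instance $\psi$ consists of the conjuncts $D_i(\bar c_i)$ with $\bar c_i=\bar z$. In particular, $S_{\bar z}$ always enforces the root condition and the repetitions of variables in $\bar r\bar z$. The algorithm rejects if a property becomes empty. It applies two rules for as long as they cause a change.

\medskip\noindent\textbf{Rule 1.} If $\bar z'=\pi\bar z$, replace $S_{\bar z}$ by $\{P\in S_{\bar z}\mid\pi P\in S_{\bar z'}\}$. Then replace $S_{\bar z'}$ by $S_{\bar z'}\cap\pi S_{\bar z}$.

\medskip
The second rule is used only when Rule~1 changes nothing, so that $S_{\pi\bar z}=\pi S_{\bar z}$ throughout. Fix $i$ and a minimal $M\subseteq S_{\bar c_i}$. Write $S|M$ for the set of members of $S$ whose projection to the first $|\bar c_i|$ places is in $M$. Define a system over $M$ as follows. It has a sort for each variable $y$, with property $S_{\bar c_iy}|M$. It has a relation symbol for each $j\leq m$, with argument sorts $\bar c_j$ and property $S_{\bar c_i\bar c_j}|M$. Its signature does not depend on $M$. Let $\bA_{i,M}$ be its template.

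We say that $M$ \emph{passes at $i$} if $\one\to\bA_{i,M}$. Every property used here belongs to the full system over $M$. So this test is a homomorphism problem for $\bA_M$, with the variables of $\phi$ as the elements of the input. By (F1), it takes polynomial time.

\medskip\noindent\textbf{Rule 2.} If no minimal subset of $S_{\bar c_i}$ passes at $i$, reject. If some but not all pass, replace $S_{\bar c_i}$ by a definable $S'\subseteq S_{\bar c_i}$ whose minimal subsets are exactly those that pass.

\medskip\noindent\textbf{Claim 1.} Such an $S'$ exists.

\smallskip\noindent\emph{Proof of Claim 1.}
Let $M_1,\dots,M_q$ be the properties that pass. The structure $\bA':=\prod_{l\leq q}\bA_{i,M_l}$ is a product of Boolean templates, and $\one\to\bA'$. Let $\bX$ be the corresponding structure $\bX_N$, where $N$ is given by Lemma~\ref{lem:descend}(1) for a bound on the sizes of all $\bA_{i,M}$.

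Take fresh variables $\bar d$, and regard the elements of $\bX$ as fresh variables. Let $\chi$ be the conjunction of $S_{\bar c_i}(\bar d)$, of $S_{\bar c_iy}(\bar da)$ for each element $a$ of sort $y$, and of $S_{\bar c_i\bar c_j}(\bar d\bar a)$ for each $\bar a$ in the $j$th relation of $\bX$. Put $S':=\chi\at{\bar d}$. This is a definable subset of $S_{\bar c_i}$.

For minimal $M\subseteq S_{\bar c_i}$, the formula $\chi\wedge M(\bar d)$ is equivalent to the formula $\phi_{\bX}$ of the system over $M$. It is satisfiable iff $M\subseteq S'$. If $M=M_l$, then $\bX$ projects onto the factors that belong to $M_l$, so $M\subseteq S'$ by Lemma~\ref{lem:sandwich}. Conversely, if $M\subseteq S'$, then $\bX\to\bA_{i,M}$ by the same lemma. Lemma~\ref{lem:descend}(1) gives $\one\to\bA'\to\bA_{i,M}$, so $M$ passes.

\medskip
The algorithm never constructs $\chi$. It finds $S'$ in a fixed finite table of the definable properties with at most $2k$ places. Each change shrinks one of polynomially many sets of bounded size, so the running time is polynomial.

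\medskip\noindent\textbf{Claim 2.} Let $t$ be a saturated model of $\phi$. Then $t\models S_{\bar z}(\bar z)$ for all $\bar z$ at every stage, and the algorithm does not reject.

\smallskip\noindent\emph{Proof of Claim 2.}
This holds initially and is preserved by Rule~1. For Rule~2, let $M$ be the minimal property containing $t\at{\bar c_i}$. Then $M\subseteq S_{\bar c_i}$. Consider the formula $\phi_{\one}$ of the system over $M$. The team $t$ satisfies it when $\bar d$ is read as $\bar c_i$ and the element of sort $y$ is read as $y$. By Lemma~\ref{lem:sandwich}, $M$ passes, so it is retained.

\medskip\noindent\textbf{Claim 3.} If the algorithm stops without rejecting, then $t^*\models\phi$.

\smallskip\noindent\emph{Proof of Claim 3.}
Fix $i$ and $\tau\in U(S_{\bar c_i})$. Then $\tau\in U(M)$ for some minimal $M\subseteq S_{\bar c_i}$, and $M$ passes at $i$. The $\tau$-component of a homomorphism $\one\to\bA_{i,M}$ assigns a value $v(y)$ to each variable $y$. Since $S_{\bar c_iy}$ enforces repetitions of variables, $v(\bar r\bar c_i)=\tau$. For every $j$ we have
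\[
v(\bar r\bar c_i\bar c_j)\in U(S_{\bar c_i\bar c_j}|M)\subseteq U(S_{\bar c_i\bar c_j}).
\]
By Lemma~\ref{lem:minimal}(1), $v(\bar r\bar c_j)\in U(S_{\bar c_j})$, so $v\in t^*$. It follows that $t^*$ is nonempty and that $t^*\at{\bar c_i}=U(S_{\bar c_i})$. By \eqref{eq:weak}, this relation is in $S_{\bar c_i}$. Hence $t^*$ satisfies $D_i(\bar c_i)$ and the root condition.

\medskip
By Lemma~\ref{lem:minimal}(3) and Claims~2 and~3, the algorithm rejects exactly the unsatisfiable instances. By Claim~2 and Lemma~\ref{lem:minimal}(2), $t^*$ contains every saturated model. \qed
\end{proof}

\begin{theorem}\label{thm:sat}
For every finite set $\Gamma$ of union-closed atoms, $\SAT\Gamma$ is in $\mathrm{P}$ or $\mathrm{NP}$-complete.

More precisely, add equality to $\Gamma$, let $k$ be the largest arity, and fix any root $\bar r$ and relation $Q$. Satisfiability of instances is in $\mathrm{P}$ if $\bA_M$ is Taylor for every minimal $M$ with at most $k$ places, and it is $\mathrm{NP}$-complete otherwise.
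\end{theorem}
\begin{proof}
Union closure gives \eqref{eq:weak}, so Propositions~\ref{prop:hard} and~\ref{prop:easy} apply. Membership in NP follows as in Proposition~\ref{prop:np}. \qed
\end{proof}

We record two consequences outside team semantics. A \emph{Horn set constraint} is a relation on the subsets of $\mathbb N$ defined by a conjunction of clauses
\[
s_1=\emptyset\wedge\dots\wedge s_n=\emptyset\to s_0=\emptyset
\qquad\text{and}\qquad
\neg(s_1=\emptyset\wedge\dots\wedge s_n=\emptyset),
\]
where the $s_i$ are arbitrary terms built with union, intersection and complement. A conjunction of Boolean constraints is a \emph{minimal network} if every tuple allowed by a constraint is the value of its arguments in some solution.

\begin{corollary}
Each of the following problems is in $\mathrm{P}$ or $\mathrm{NP}$-complete:
\begin{enumerate}
\item satisfiability of conjunctions over a fixed finite set of Horn set constraints;
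\item recognition of minimal networks over a fixed finite set of nonempty Boolean relations.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Under an assignment of sets to variables, each natural number determines the valuation that records which sets contain it. These valuations form a team, and every team arises in this way. An equation $s=\emptyset$ says that no valuation in the team satisfies a certain classical formula. It holds in a union of two teams iff it holds in both. Hence Horn set constraints correspond to union-closed atoms.

(2) Replace each relation $R$ by the union-closed atom $\{R\}$. \qed
\end{proof}

\section{Entailment Problem}\label{sec:ent}

A countermodel to an entailment must violate the conclusion, and this condition need not be union closed. It is imposed on only one tuple, which we take as the root.

\begin{theorem}\label{thm:ent}
For every finite set $\Gamma$ of union-closed atoms and every atom $E$, the problem $\ENT{\Gamma,E}$ is in $\mathrm{P}$ or $\mathrm{coNP}$-complete.
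\end{theorem}
\begin{proof}
The arguments of $E$ can repeat in finitely many patterns, and it suffices to treat each pattern separately. A pattern determines an atom on distinct variables. So we may assume that the conclusion is $E(\bar r)$ for a fixed tuple $\bar r$ of distinct variables.

For each nonempty relation $Q\notin E$ of arity $|\bar r|$, let $L_Q$ be the set of $\Gamma$-conjunctions that have a model $t$ with $t[\bar r]=Q$. The entailment fails exactly for the conjunctions in $L:=\bigcup_QL_Q$. Let $L_1,\dots,L_q$ be the distinct inclusion-maximal sets among the $L_Q$. Their union is $L$, and by Theorem~\ref{thm:sat} each is in P or NP-complete. If all are in P, then so is $L$.

Suppose that $L_1$ is NP-complete. Write $\phi\sqcap\psi$ for the conjunction of $\phi$ and $\psi$ after their non-root variables have been renamed apart. Then $\phi\sqcap\psi\in L_Q$ iff $\phi,\psi\in L_Q$. For the direction from right to left, combine all pairs of valuations from the two models that agree on $\bar r$.

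For each $i\geq2$, maximality gives a fixed $\psi_i\in L_1\setminus L_i$. Now $\phi\in L_1$ iff $\phi\sqcap\psi_2\sqcap\dots\sqcap\psi_q\in L$. Hence $L$ is NP-hard, and Proposition~\ref{prop:np} completes the proof. \qed
\end{proof}

Applying the theorem to each $E\in\Gamma$ gives the same dichotomy for the usual implication problem, in which premises and conclusion all come from $\Gamma$.

\section{Satisfiability Problem with Might-Formulas}\label{sec:might}

We now allow arbitrary atoms, such as dependence and independence atoms of fixed arity. A \emph{greatest model} of a conjunction is a model, on its variables, that contains all other such models.

\begin{theorem}\label{thm:might}
Let $\Gamma$ be any finite set of atoms. Suppose that there is a Schaefer operation $f$ such that every satisfiable $\Gamma$-conjunction has a greatest model, and this model is closed under $f$. Then $\MSAT\Gamma$ is in $\mathrm{P}$. If there is no such $f$, then $\MSAT\Gamma$ is $\mathrm{NP}$-complete.
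\end{theorem}
\begin{proof}
Adding equality to $\Gamma$ changes neither the condition nor the complexity. The root is empty throughout. For a valuation $v$, let $\alpha_v$ be the conjunction of literals that describes it. Membership in NP is Proposition~\ref{prop:np}. We distinguish three cases.

\medskip\noindent\emph{Case 1: some satisfiable $\phi$ has no greatest model.}
The union of its models is then contained in no model. Let $V$ be a minimal subset of this union that is contained in no model. It has two distinct members $v_0,v_1$. The formula
\[
\psi:=\phi\wedge\bigwedge_{v\in V\setminus\{v_0,v_1\}}\Diamond\alpha_v
\]
has a model containing $v_0$ and a model containing $v_1$, but none containing both.

Given a classical formula in conjunctive normal form, take a copy of $\psi$ on fresh variables for each of its variables $x$. Translate $x$ and $\neg x$ as $\alpha_{v_1}$ and $\alpha_{v_0}$ in that copy. For each clause, add $\Diamond\beta$, where $\beta$ is its translation. A satisfying assignment gives a model, namely the product of the corresponding models of the copies. Conversely, given a model, make $x$ true iff $v_1$ occurs in its copy. This satisfies every clause. So $\MSAT\Gamma$ is NP-hard.

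\medskip\noindent\emph{Case 2: greatest models exist, but for each Schaefer operation $f$ one of them is not closed under $f$.}
Delete the constant coordinates of this model. The resulting relation $R_f$ is still not closed under $f$, and it is the greatest member of a definable property $S_f$. Let $\bA$ be the one-sorted Boolean template with the four relations $R_f$. Take $n$ from Lemma~\ref{lem:descend}(2).

Given a $3$-uniform hypergraph $H$, use the elements of $\bJ:=H(\bA)\times\bX_n$ as variables. Form the conjunction of $S_f(\bar a)$ for all $f$ and all $\bar a\in R_f^{\bJ}$. Add $\Diamond\gamma$, where the conjunction of literals $\gamma$ gives the value $u$ to every variable $((u,u),a)$ with $(u,u)$ in a vertex copy. By Lemma~\ref{lem:subst}, which does not use \eqref{eq:weak}, this yields an input to $\MSAT\Gamma$.

Suppose that $H$ is $2$-colourable. Take the $n$ valuations that read the letters of the $\bX_n$-component. Add the valuation given by Lemma~\ref{lem:hyper}(1) on the first component; it satisfies $\gamma$. The resulting team $t$ has $t[\bar a]=R_f$ for each $\bar a\in R_f^{\bJ}$, so it is a model.

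Conversely, in any model, a valuation satisfying $\gamma$ is a homomorphism $\bJ\to\bA$. Suppose that $H$ is not $K$-colourable, with $K$ from Lemma~\ref{lem:hyper}(2). We obtain $g\colon\bA^6\times\bX_n\to\bA$ that is Ol\v{s}\'ak in its first six arguments and satisfies $g(u,\dots,u,a)=u$. Lemma~\ref{lem:descend}(2) gives a polymorphism $G$ with $G(u,\dots,u)=u$ that is not a projection. By (F4), some Schaefer operation $f$ preserves $R_f$, a contradiction. So $\MSAT\Gamma$ is NP-hard by (F2).

\medskip\noindent\emph{Case 3: the condition holds for $f$.}
We apply Section~\ref{sec:sat} to the infinite set consisting of $\Gamma$ and all atoms given by might-formulas. These atoms are preserved under enlarging the team. So a satisfiable instance is satisfied by the greatest model of its $\Gamma$-part, where we add trivial equalities to make all variables occur in that part. Hence every nonempty definable $S$ has a greatest member $P$, and $P$ is closed under $f$.

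Adding $\Diamond\alpha_v$ for all $v\in P$ defines $\{P\}$, which is therefore minimal. Thus $U(S)=P$, condition \eqref{eq:weak} holds, and greatest models are saturated. Since $f(x,\dots,x)=x$, the operation $f$ is a polymorphism of every $\bB_\tau$. So every $\bA_M$ is Taylor.

Run the algorithm of Proposition~\ref{prop:easy} on the $\Gamma$-part of the input. If it is satisfiable, then $t^*$ is its greatest model, presented as the set of solutions of constraints closed under $f$. The input is satisfiable iff $t^*$ satisfies each $\Diamond\alpha_i$. By (F4), we can check this in polynomial time by trying each disjunct of $\alpha_i$. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every finite set of union-closed propositional team atoms, conjunctive satisfiability and entailment each obey a dichotomy. For satisfiability, union closure can be dropped when might-formulas in disjunctive normal form are freely available.

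We have not classified $\SAT\Gamma$ for all finite $\Gamma$, nor for all finite sets of convex atoms. The general problem contains all constraint satisfaction problems over $(\mathbb Q,<)$ \cite{bodirskykara}, as one sees by representing a linear order by a chain of sets. It can therefore be expected to need further algorithms.

Two questions remain for union-closed atoms. First, our criterion and algorithm refer to a finite table of definable properties, and we have not shown that this table can be computed from $\Gamma$. Is the criterion decidable? Second, Lemma~\ref{lem:ramsey} depends on there being two truth values. With three values, a colouring can record the order in which they first appear in a word, and one prefixed letter does not determine that order. Does the dichotomy hold for teams over every finite set of values?

\begin{thebibliography}{99}
\bibitem{aloni} Aloni, M.: Logic and conversation: the case of free choice. Semantics and Pragmatics 15(5) (2022)
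\bibitem{aky} Anttila, A., Kontinen, J., Yang, F.: Complexity results in team semantics: nonemptiness is not so complex. arXiv preprint (2025)
\bibitem{bbko} Barto, L., Bul\'in, J., Krokhin, A., Opr\v{s}al, J.: Algebraic approach to promise constraint satisfaction. J. ACM 68(4) (2021)
\bibitem{bkopp} Barto, L., Kompatscher, M., Ol\v{s}\'ak, M., Van Pham, T., Pinsker, M.: Equations in oligomorphic clones and the constraint satisfaction problem for $\omega$-categorical structures. J. Math. Log. 19(2) (2019)
\bibitem{wonderland} Barto, L., Opr\v{s}al, J., Pinsker, M.: The wonderland of reflections. Israel J. Math. 223, 363--398 (2018)
\bibitem{cores} Bodirsky, M.: Cores of countably categorical structures. Log. Methods Comput. Sci. 3(1) (2007)
\bibitem{bodirskyhils} Bodirsky, M., Hils, M.: Tractable set constraints. J. Artif. Intell. Res. 45, 731--759 (2012)
\bibitem{bodirskykara} Bodirsky, M., K\'ara, J.: The complexity of temporal constraint satisfaction problems. J. ACM 57(2) (2010)
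\bibitem{bodirskypinsker} Bodirsky, M., Pinsker, M.: Reducts of Ramsey structures. Contemp. Math. 558, 489--519 (2011)
\bibitem{bulatov} Bulatov, A.A.: A dichotomy theorem for nonuniform CSPs. In: FOCS, pp. 319--330 (2017)
\bibitem{debruyne} Debruyne, R., Bessi\`ere, C.: Some practicable filtering techniques for the constraint satisfaction problem. In: IJCAI, pp. 412--417 (1997)
\bibitem{drs} Dinur, I., Regev, O., Smyth, C.: The hardness of 3-uniform hypergraph coloring. Combinatorica 25(5), 519--535 (2005)
\bibitem{gottlob} Gottlob, G.: On minimal constraint networks. Artif. Intell. 191--192, 42--60 (2012)
\bibitem{grs} Graham, R.L., Rothschild, B.L., Spencer, J.H.: Ramsey Theory, 2nd edn. Wiley (1990)
\bibitem{hamjackson} Ham, L., Jackson, M.: All or nothing: toward a promise problem dichotomy for constraint problems. In: CP (2017)
\bibitem{hella} Hella, L., Kuusisto, A., Meier, A., Virtema, J.: Model checking and validity in propositional and modal inclusion logics. J. Log. Comput. 29(5), 605--630 (2019)
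\bibitem{hodges} Hodges, W.: Compositional semantics for a language of imperfect information. Log. J. IGPL 5(4), 539--563 (1997)
\bibitem{lohmann} Lohmann, P., Vollmer, H.: Complexity results for modal dependence logic. Studia Logica 101(2), 343--366 (2013)
\bibitem{olsak} Ol\v{s}\'ak, M.: The weakest nontrivial idempotent equations. Bull. Lond. Math. Soc. 49(6), 1028--1047 (2017)
\bibitem{post} Post, E.L.: The Two-Valued Iterative Systems of Mathematical Logic. Princeton University Press (1941)
\bibitem{schaefer} Schaefer, T.J.: The complexity of satisfiability problems. In: STOC, pp. 216--226 (1978)
\bibitem{vaananen} V\"a\"an\"anen, J.: Dependence Logic. Cambridge University Press (2007)
\bibitem{yangvaananen} Yang, F., V\"a\"an\"anen, J.: Propositional team logics. Ann. Pure Appl. Log. 168(7), 1406--1441 (2017)
\bibitem{zhuk} Zhuk, D.: A proof of the CSP dichotomy conjecture. J. ACM 67(5) (2020)
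\end{thebibliography}

\end{document}
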